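\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\btil}{\tilde\beta}
\newcommand{\oR}{\omega_{\mathrm R}}
\newcommand{\oC}{\omega_{\mathrm C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Price of Distilling Sparse Regression\\ from a Single Robust Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse robust regression can be obtained by computing one unpenalized robust fit and compressing it afterwards. We determine how much accuracy this modular route loses. The class studied contains every regression and affine equivariant initial fit, followed by any second stage that uses its coefficients, its residuals and the Gram matrix. Consider a Gaussian linear model with $s$ nonzero slopes among $p\le\gamma n$, where $\gamma<1$, and a small fraction $\eps$ of adversarial replacements. Unrestricted estimators have minimax error $\sqrt{s\log(ep/s)/n}+\eps$. We prove that within the class the term $\eps$ becomes $\eps\sqrt{\log\{e+p/(n\eps^2)\}}$ when only responses are replaced, and that a further term $\sqrt{\eps p/n}$ appears when whole rows are replaced. Upper and lower bounds agree up to constants. When $p$ is proportional to $n$, one ordinary Huber fit is an optimal starting point under response contamination. Under casewise contamination, by contrast, every distilled estimator has error at least of order $\sqrt\eps$, even if it is told the true support. The loss under response contamination is governed by the Gaussian width of the set of fitted surfaces that the adversary can reach. The optimal rates are attained without knowledge of the sparsity, the contamination level or the noise scale.
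\end{abstract}

\section{Introduction}\label{sec:intro}

In the Gaussian linear model, the least-squares coefficients, the Gram matrix and the residual variance form a sufficient statistic. An analyst can fit the full model once and postpone every decision about sparsity, and nothing is lost by waiting. Contamination removes this guarantee. Most robust sparse estimators therefore return to the observations and place a robust loss and a penalty in one criterion.

Shin and Park (2026) propose to restore the separation. Their \emph{penalized distillation} computes a robust fit $\btil$ on all $p$ coordinates and then seeks a sparse minimizer of
\begin{equation}\label{eq:distill}
\frac1{2n}\|X\btil-X\beta\|^2+\sum_{j=1}^p p_\lambda(|\beta_j|).
\end{equation}
They show that boundedness under response replacement passes from the first stage to the second. With $p$ fixed, they also identify the oracle-support solution as a Gram projection of $\btil$. In their simulations the full-coordinate MM fit fails as $p/n$ grows, and they name growing dimension and contaminated predictor rows among the open problems.

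Behind these problems lies one question: \emph{can a single robust fit be sparsified afterwards at no statistical cost?} An answer has to range over all initial fits and all second stages, because the failure of one procedure may be a defect of that procedure. We give such an answer. With a fraction $\eps$ of the observations replaced, the contamination term in the minimax error of distillation is
\begin{equation}\label{eq:omega}
\oR=\eps\sqrt{\log\Big(e+\frac{p}{n\eps^2}\Big)}
\qquad\text{or}\qquad
\oC=\oR+\sqrt{\frac{\eps p}{n}},
\end{equation}
according to whether responses or whole rows are replaced. For unrestricted estimators it is $\eps$ in both cases.

\subsection{Related work}

Integrated robust-sparse procedures include sparse least trimmed squares (Alfons et al.\ 2013) and the MM-lasso (Smucler and Yohai 2017). Gao (2020) shows that sparse regression depth attains the minimax rate $\sqrt{s\log(ep/s)/n}+\eps$ under Huber contamination. With clean covariates, convex penalized estimators attain it up to logarithmic factors (Dalalyan and Thompson 2019; Thompson 2020). Diakonikolas et al.\ (2026) obtain a faster rate for dense regression when the positions of the corrupted responses are random. Our adversary chooses the positions.

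Among two-stage methods, the least-squares approximation of Wang and Leng (2007) is the closest predecessor of \eqref{eq:distill}, and its theory is also fixed-dimensional. El Karoui et al.\ (2013) and Donoho and Montanari (2016) describe unpenalized M-estimators when $p/n$ converges and the errors are independent of the design. We use the rotational invariance that underlies the first of these papers, but our contaminated errors may depend on the design.

The closest quantitative results concern a Gaussian mean. Iverson et al.\ (2026) prove that any accurate estimator can be moved a Euclidean distance of order $\eps+\sqrt{\eps p/n}$ by replacing a fraction $\eps$ of the sample. Chen et al.\ (2026) recover the clean sample mean to this accuracy up to logarithms. Euclidean movement does not by itself imply a loss for a sparse second stage, since thresholding removes a displacement that is spread over many coordinates. We need the movement along prescribed sparse directions, and we must exclude every way of correcting it afterwards. Chen and Cherapanamjeri (2023) establish a different cost of affine equivariance, which arises for means under a finite-variance assumption.

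We borrow three devices. Replacing the data by a nearby well-behaved sample goes back to resilience (Steinhardt et al.\ 2018), and the two 2026 papers on means use it as well. Hiding a moment-matched law along a random direction follows Diakonikolas et al.\ (2017). The size penalty in our second stage is that of Birg\'e and Massart (2001).

The contribution has four parts. First, a reflection argument reduces every second stage to the oracle Gram projection. Second, we identify the feature of an initial fit that decides how well it distills under response replacement, namely a Gaussian width. Third, we prove lower bounds of orders $\oR$ and $\oC$ for every equivariant initial fit. Fourth, we construct fits that attain them.

Section~\ref{sec:method} defines the class and the optimal procedure, Section~\ref{sec:theory} states the results and their scope, and Section~\ref{sec:disc} discusses what remains open. The proofs are in Appendix~\ref{app}.

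\section{Distillation and its risk}\label{sec:method}

\subsection{The class of estimators}

The clean sample is $\cD=(X,y)$ with $y=X\beta_0+\sigma\xi\in\R^n$ and no intercept. We write $V$ for the column space of $X$, $P$ for the orthogonal projection onto $V$, $G=X^\top X$, and $X_1$ for the first column. For a positive definite $M$, let $\|b\|_M^2=b^\top Mb$.

An adversary, who sees $\cD$, knows the estimator and may randomize, delivers a sample $\cD'=(X',y')$. Under \emph{response replacement} (R), $X'=X$ and $y'$ belongs to the set $\cY_m(y)$ of vectors that differ from $y$ in at most $m$ entries. Under \emph{casewise replacement} (C), $\cD'$ differs from $\cD$ in at most $m$ rows. Put $\eps=m/n$. Primes denote quantities computed from $\cD'$.

An \emph{initial rule} is a measurable map $\cT$, defined on samples whose design has full column rank, that is regression and affine equivariant:
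\begin{equation}\label{eq:equiv}
\cT(XQ,\;y+XQb)=Q^{-1}\cT(X,y)+b\qquad\text{for all invertible $Q$ and all $b\in\R^p$.}
\end{equation}
Its fitted surface $X\cT(X,y)$ then depends on $X$ only through $V$. We write it as $F(V,y)$, and note that $F(V,y+u)=F(V,y)+u$ for $u\in V$. With $\btil=\cT(\cD')$, a \emph{distillation} of $\cT$ is any measurable function of the summary
\begin{equation}\label{eq:summary}
S(\cD')=\big(\btil,\;G',\;P',\;y'-X'\btil\big).
\end{equation}

Fix $\delta\in(0,10^{-3}]$ and $\star\in\{\mathrm R,\mathrm C\}$. The \emph{$\star$-risk} of an estimator $\hat\beta$ is the infimum of the numbers $r$ for which
\[
\Pp\big\{\|\hat\beta-\beta_0\|_\Sigma>\sigma r\big\}\le\delta
\]
holds for every parameter allowed by Assumption~\ref{a1} below and every adversary of type $\star$. Here $\Sigma$ is the covariance of a clean covariate row. Let $\mathfrak R^{\rm int}_\star$ be the infimum of this risk over all estimators, and $\mathfrak R^{\rm dis}_\star$ its infimum over all distillations of all initial rules.

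\subsection{Relation to existing estimators}

Condition \eqref{eq:equiv} is the usual requirement on an unpenalized robust regression. It holds for M-, S-, MM-, least trimmed squares and deepest regression estimators, with ties resolved equivariantly. It expresses that the first stage does not know the basis in which the coefficients are sparse.

Criterion \eqref{eq:distill} depends on the data only through $\btil$ and $G'$. Apart from the intercept, the class therefore contains the unweighted procedure of Shin and Park (2026), with any penalty, any path algorithm and any selector built from fidelity and a residual scale. It also contains their oracle-support projection. In addition, \eqref{eq:summary} gives the second stage every diagnostic that is invariant under the transformations in \eqref{eq:equiv}, such as leverages and robust distances. The summary withholds the rows of $X'$, which together with $\btil$ and the residuals would reconstruct the whole sample.

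\subsection{Algorithm, computation and defaults}\label{sec:algo}

Let $\psi_\tau(t)=\max\{-\tau,\min(t,\tau)\}$, applied entrywise to vectors, and let $\rho_\tau$ be the Huber loss with derivative $\psi_\tau$ and $\rho_\tau(0)=0$. The Huber surface $F_\tau(\cD)$ minimizes $\sum_i\rho_\tau(y_i-f_i)$ over $f\in V$. Put $\hat\sigma(\cD)=\|(I-P)y\|/\sqrt n$.

The following definition uses constants $\eta,c_1,a,C_1,C_2,C_3$ that depend only on $\gamma$ and $\delta$ and are fixed in Appendix~\ref{app:huber}. A threshold $\tau$ is \emph{admissible} for a sample if it is an integer power of two in $[a\hat\sigma,\,2a\hat\sigma/c_1^2]$. A sample is \emph{regular} if $[X,y]$ has rank $p+1$ and three conditions hold.
\begin{itemize}
\item[(R1)] $\|u_J\|^2\le C_1\{p+|J|\log(en/|J|)\}\|u\|^2/n$ for all $u\in V$ and all nonempty sets $J$ of rows.
\item[(R2)] $\|u_{J^c}\|\ge c_1\|u\|$ for all $u\in V+\R y$ and all $J$ with $|J|\le\eta n$.
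\item[(R3)] For every admissible $\tau$, every $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge p/n$, and every $u\in V$ with $\|u\|\le\sqrt n$,
\[
\big|\ip{\psi_\tau\{y-F_\tau(\cD)\}}{\psi_{L_t}(u)}\big|\le C_3\,\tau\,t^{1/4}\sqrt{np},
\qquad L_t=C_2\sqrt{\log(e/t)}.
\]
\end{itemize}
The first two conditions prevent a few rows from dominating any direction. The third asks the Huber fit to solve approximately a whole family of bounded-influence estimating equations, of the kind studied by Hampel et al.\ (1986), at every clipping level. It is responsible for the exact logarithm in \eqref{eq:omega}. Write $\Lambda(k)=k\log(ep/k)$, with $\Lambda(0)=0$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (Repaired Huber distillation).\\
\textbf{Input}: observed sample $\cD'$; type $\star$; multiplier $\kappa$.\\
1. Find a regular sample $\cD^*$ obtained from $\cD'$ by replacing the fewest responses (type R) or the fewest rows (type C).\\
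2. Let $\tau$ be the power of two in $[a\hat\sigma(\cD^*)/c_1,\,2a\hat\sigma(\cD^*)/c_1)$, and let $\btil$ be the coefficient vector of $F_\tau(\cD^*)$.\\
3. With $M=nI$, or optionally $M=G$ for type R, choose $\hat\beta$ to minimize
\begin{equation}\label{eq:gic}
\|b-\btil\|_M^2+\kappa\tau^2\Lambda(\|b\|_0).
\end{equation}
\textbf{Output}: the initial fit $\btil$ and the distilled fit $\hat\beta$.
\end{minipage}}
\end{center}

If no repair exists, steps 1--2 return least squares and $\tau=1$. The transformations in \eqref{eq:equiv} act row by row and preserve regularity. We break ties in step 1 on the representative $(X^\circ,(I-P')y')$, where $X^\circ$ is the reduced column echelon basis of $V'$, and transform the choice back. Steps 1--2 then define an initial rule, and $\tau$ is a function of \eqref{eq:summary}. Hence $\hat\beta$ is a distillation.

With $M=G$, step 3 is a fidelity criterion of the type used by Shin and Park (2026), minimized over all supports. With $M=nI$ it requires only a sort. No efficient implementation of step 1 is claimed, but Corollary~\ref{cor} shows that the step can often be omitted.

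\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{a1}
(A1) The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\xi\sim N(0,I_n)$. The parameters satisfy $\|\beta_0\|_0\le s$, $\sigma>0$ and $\nu^{-1}I\preceq\Sigma\preceq\nu I$ for a fixed $\nu\ge1$.
\end{assumption}
This is the benchmark model for robust minimax rates. Our lower bounds use only $\Sigma=I$ and $\sigma=1$, so they persist in any larger model.

\begin{assumption}\label{a2}
(A2) For a fixed $\gamma<1$, we have $1\le s\le p\le\gamma n$, $1\le m\le\eps_0n$ and $n\ge n_0$.
\end{assumption}
Here $\eps_0>0$ depends only on $\gamma$. The constants $n_0,c,C$, and those implicit in $\asymp$, depend only on $(\gamma,\nu,\delta)$ unless stated otherwise. Both assumptions are in force from now on, and we put $r_s=\sqrt{\Lambda(s)/n}$.

\subsection{Minimax rates}

\begin{theorem}[The price of distillation]\label{thm:main}
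For $\star\in\{\mathrm R,\mathrm C\}$, with $\omega_\star$ as in \eqref{eq:omega},
\[
\mathfrak R^{\rm int}_\star\asymp r_s+\eps,
\qquad
\mathfrak R^{\rm dis}_\star\asymp r_s+\omega_\star .
\]
The lower bound $c\,\omega_\star$ for distillation remains valid when it is known that $\Sigma=I$, $\sigma=1$ and $\beta_0$ is a multiple of the first coordinate vector $e_1$.
\end{theorem}

The first rate is known, and is included for comparison. The second is the main result. Table~\ref{tab:rates} separates its three regimes.

\begin{table}[ht]\centering\small
\caption{Order of the contamination term. The term $r_s$ is added in every cell.}\label{tab:rates}
\begin{tabular}{@{}lccc@{}}
\toprule
Dimension & Integrated & Distilled, R & Distilled, C\\
\midrule
$p\le n\eps^2$ & $\eps$ & $\eps$ & $\eps$\\
$n\eps^2\le p\le n\eps\log(1/\eps)$ & $\eps$ & $\eps\sqrt{\log\{ep/(n\eps^2)\}}$ & $\eps\sqrt{\log\{ep/(n\eps^2)\}}$\\
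$p\ge n\eps\log(1/\eps)$ & $\eps$ & $\eps\sqrt{\log(1/\eps)}$ & $\sqrt{\eps p/n}$\\
\bottomrule
\end{tabular}
\end{table}

Suppose that $p\asymp n$. An integrated estimator keeps its clean-data rate with up to about $\sqrt{n\Lambda(s)}$ bad rows, whereas the best distilled estimator keeps it with only about $\Lambda(s)$. For instance, with $s$ fixed and $m\asymp\sqrt n$, the two casewise errors are $\sqrt{\log n/n}$ and $n^{-1/4}$. If only responses are replaced, the two errors in this example have the same order. Thus the distinction between the two contamination types, which leaves the integrated rate unchanged, is decisive for distillation.

\subsection{What the initial fit must control}

For an initial rule $\cT$, define the \emph{reachable set}
\[
K_m=\{F(V,y')-X\beta_0:\ y'\in\cY_m(y)\}\subset V .
\]
By equivariance it depends only on $(V,\sigma\xi)$. For any $K\subset V$, let $\rad(K)=\sup_{f\in K}\|f\|$ and $w(K)=\E_g\sup_{f\in K}|\ip gf|$, where $g\sim N(0,I_n)$ is independent of everything else.

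\begin{theorem}[Width transfer]\label{thm:width}
\leavevmode
\begin{itemize}
\item[(a)] If some distillation of $\cT$ has $\mathrm R$-risk less than $r$, then, for $\Sigma=I$ and $\sigma=1$,
\[
\Pp\{w(K_m)\le40r\sqrt{np}\}\ge1-8\delta .
\]
\item[(b)] Fix constants $A\ge1$ and $0<a_0\le a_1$, and let $B\ge0$. Let $K\subset V$ be determined by $(V,\xi)$, and let $\cE$ be an event on which $a_0\sigma\le\tau\le a_1\sigma$ and
\[
\rad(K)\le A\sigma\sqrt p,\qquad w(K)\le(A+B)\sigma\sqrt p,\qquad
\operatorname{dist}\{X(\btil-\beta_0),K\}\le B\sigma .
\]
For a sufficiently large constant $\kappa$, the minimizer of \eqref{eq:gic} with $M=nI$ or $M=G$ satisfies $\|\hat\beta-\beta_0\|_\Sigma\le C\sigma(r_s+B/\sqrt n)$ with probability at least $\Pp(\cE)-\delta/2$. Here $\kappa$ and $C$ may also depend on $A,a_0,a_1$. For $M=G$ they do not depend on $\nu$.
\end{itemize}
\end{theorem}

The response breakdown point records whether $K_m$ is bounded, and the worst-case error of the initial fit is $\rad(K_m)/\sqrt n$. Theorem~\ref{thm:width} shows that distillation depends on a third quantity, $w(K_m)/\sqrt{np}$. For a set of radius $\sqrt p$, this quantity can lie anywhere between $n^{-1/2}$ and $\sqrt{p/n}$ in order, so the first two do not determine it.

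\subsection{Lower bounds for every initial fit}

\begin{theorem}[Unavoidable bias]\label{thm:lower}
There is an absolute constant $p_0$ such that the following hold for every initial rule $\cT$ when $p\ge p_0$.
\begin{itemize}
\item[(a)] Let $\Sigma=I$, $\sigma=1$, $p\ge e^4n\eps^2$ and $m\ge n^{1/4}$. If $\Pp\{w(K_m)\le W\}\ge0.99$, then $W\ge c\sqrt{np}\,\oR$.
\item[(b)] Every distillation of $\cT$ has $\mathrm C$-risk at least $c\sqrt{\eps p/n}$.
\end{itemize}
\end{theorem}

In the excluded ranges, the quantities being bounded are at most of order $\eps+n^{-1/2}$, which no estimator can beat. Part (a) places the outliers mainly in the tails of one covariate, whose direction the initial rule cannot locate. Part (b) gives at most $m$ rows extra leverage in one covariate. It does so in such a way that the column space of the contaminated design has \emph{exactly} its clean distribution.

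\subsection{Attainment}

\begin{theorem}[Optimality of Algorithm 1]\label{thm:upper}
For a sufficiently large constant $\kappa$, Algorithm 1 has $\star$-risk at most $C(r_s+\omega_\star)$. For type $\mathrm R$ with $M=G$, this holds for every positive definite $\Sigma$. In both cases the initial fit $\btil$ has risk at most $C(\sqrt{p/n}+\eps)$.
\end{theorem}

The algorithm uses none of $s$, $m$, $\sigma$ and $\Sigma$. Its initial fit is minimax as a dense estimator and is at the same time an optimal starting point for every sparsity level.

\begin{corollary}[One ordinary Huber fit]\label{cor}
Let $\btil$ be the Huber estimator on the observed sample, with a nonrandom threshold $\tau\in[ac_1\sigma,a_1\sigma]$ for some constant $a_1$. Let $\hat\beta$ minimize \eqref{eq:gic}, with $\kappa$ a sufficiently large constant. Then the $\mathrm R$-risk of $\hat\beta$ is at most $C\{r_s+\eps\sqrt{\log(e/\eps)}\}$, where $C$ may depend on $a_1$.
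\end{corollary}

By Theorem~\ref{thm:main}, this is the optimal distilled rate whenever $p\ge n\eps^{2-b}$ for a fixed $b>0$, and in particular when $p\asymp n$. With $M=nI$ it costs one convex program and one sort. Table~\ref{tab:scope} collects the scope of the results.

\begin{table}[ht]\centering\small
\caption{Scope of the guarantees under (A1)--(A2).}\label{tab:scope}
\begin{tabular}{@{}p{0.24\textwidth}p{0.32\textwidth}p{0.36\textwidth}@{}}
\toprule
Guarantee & Applies to & Not covered\\
\midrule
Lower bounds (Theorems~\ref{thm:width}(a), \ref{thm:lower}) & every rule satisfying \eqref{eq:equiv} and every function of \eqref{eq:summary} & screened initial fits; second stages given the rows of $X'$ or a reweighted Gram matrix\\
Optimal rates (Theorem~\ref{thm:upper}) & Algorithm 1, for types R and C & efficient computation; ill-conditioned $\Sigma$ for type C\\
Convex first stage (Corollary~\ref{cor}) & Huber fit with $\sigma$ known up to constants & casewise replacement\\
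\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and discussion}\label{sec:disc}

We have determined the minimax cost of separating robustness from sparsity. With a clean design, the separation costs at most a factor $\sqrt{\log(1/\eps)}$. When predictor rows can be replaced, it can cost a power of the sample size, and neither a better equivariant fit nor a better penalty removes that cost. Knowing the true support does not remove it either.

The results bear on two observations of Shin and Park (2026). For sufficiently small $\eps$, the collapse that they report at moderate $p/n$ is not intrinsic, since Theorem~\ref{thm:upper} covers every ratio bounded away from one. Our constants do not reach the $10\%$ contamination used in their simulations. On the other hand, their screening step makes the first stage aware of the coordinates. Theorem~\ref{thm:main} shows that under casewise replacement some such departure from the class is needed to reach the integrated rate in general.

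The analysis has three limitations. The design and errors are Gaussian, the constants are not sharp, and the casewise upper bound relies on a combinatorial repair. It remains to find the best distilled rate attainable in polynomial time under casewise replacement. It is also open how much is gained by passing a reweighted Gram matrix, or several different robust fits, to the second stage.

\appendix
\section{Proofs}\label{app}

\subsection{Why the width decides}\label{app:why}

Write $X=UG^{1/2}$. The law of $X$ is invariant under left multiplication by orthogonal matrices. Hence $V$ is uniformly distributed and independent of $(G,\xi)$, and given $(V,G,\xi)$ the columns of $U$ form a uniformly distributed orthonormal basis of $V$. An initial rule sees only $V$, so for it each covariate is a random direction in $V$. The adversary knows that direction and can choose the point of $K_m$ that lies furthest along it.

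For $K\subset V$, let $h_K(u)=\sup_{f\in K}|\ip uf|$. Let $\theta$ be uniform on the unit sphere of $V$, and let $\chi_k$ denote the square root of a chi-square variable with $k$ degrees of freedom. Then
\begin{equation}\label{eq:basic}
\E_\theta h_K(\theta)=w(K)/\E\chi_p\le w(K)\sqrt{2/p},\qquad \rad(K)\le2w(K).
\end{equation}

We use two standard concentration bounds. The singular values of an $N\times d$ standard Gaussian matrix are at most $\sqrt N+\sqrt d+t$ and, if $N\ge d$, at least $\sqrt N-\sqrt d-t$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). An $L$-Lipschitz function of $\theta$ exceeds its mean by $tL/\sqrt p$ with probability at most $2e^{-ct^2}$. For the latter bound, the Sudakov--Fernique inequality and Dudley's entropy integral, see Vershynin (2018). All suprema and selections below are over analytic sets and are taken in universally measurable versions.

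\subsection{Proof of Theorem~\ref{thm:width}(a)}

In this subsection and in Appendices~\ref{app:lowR} and \ref{app:lowC}, take $\Sigma=I$ and $\sigma=1$. Only parameters $\beta_0\in\R e_1$ are used. Call a random sample $(X',y')$ a \emph{null attack} if it can be coupled with a clean sample having $\beta_0=0$ so that it arises from at most $m$ replacements of the type under consideration. Then $(X',y'+bX_1')$ is a legitimate contaminated sample for $\beta_0=be_1$. Put
\[
H=I-\frac{2X_1'X_1'^\top}{\|X_1'\|^2},\qquad Z=\frac{\ip{X_1'}{F(V',y')}}{\|X_1'\|^2}.
\]
The number $Z$ is the error of the Gram projection onto the support $\{1\}$.

\begin{lemma}[No second stage corrects the Gram projection]\label{lem:reflect}
Suppose that some distillation of $\cT$ has risk less than $r$. If both $(X',y')$ and $(HX',y')$ are null attacks, then $\Pp(|Z|>r)\le2\delta$.
\end{lemma}

\begin{proof}
We have $HX'=X'Q$ with $Q=I-2e_1e_1^\top G'/G'_{11}$ and $Q^2=I$. By \eqref{eq:equiv},
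\[
\cT(HX',y'+bHX_1')=Q\cT(X',y')+be_1=\cT(X',y')+(b-2Z)e_1 .
\]
The reflection preserves $G'$ and $V'$, and hence also the residual vector. Therefore
\[
S(HX',\,y'+bHX_1')=S\big(X',\,y'+(b-2Z)X_1'\big)\qquad\text{for every }b\in\R .
\]
Let $\phi(b)$ be the first coordinate of the distilled estimate on $(X',y'+bX_1')$, and define the random sets
\[
E_1=\{b:|\phi(b)-b|>r\},\qquad E_2=\{b:|\phi(b-2Z)-b|>r\}.
\]
The risk bound, applied to the two attacks, gives $\Pp(b\in E_j)\le\delta$ for each fixed $b$ and $j=1,2$. If $|Z|>r$ and $b\notin E_1$, then $b+2Z\in E_2$. On $\{|Z|>r\}$, the Lebesgue measures of $E_1\cap[-N,N]$ and $E_2\cap[-N,N]$ therefore sum to at least $2N-2|Z|$. The expectation of this sum is at most $4N\delta$. Divide by $2N$, let $N\to\infty$ and apply Fatou's lemma.
\end{proof}

Under response replacement, $(HX,\xi)$ has the same law as $(X,\xi)$. Indeed, $HX_1=-X_1$, and given $X_1$ the other columns are only transformed by an orthogonal matrix. Thus Lemma~\ref{lem:reflect} applies to every response attack. Choose $y'\in\cY_m(\xi)$ with $|Z|>r$ whenever such a vector exists. Writing $X_1=\chi_n\theta$, we obtain
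\[
\Pp\{h_{K_m}(\theta)>r\chi_n\}\le2\delta .
\]
By Markov's inequality, with probability at least $1-8\delta$ over $(V,\xi)$, the conditional probability of this event is at most $1/4$. Fix such a pair $(V,\xi)$. Since $Pg$ has the law of $\chi_p\theta$ and $\Pp(\chi_k>4\sqrt k)\le1/16$, the median $\mu$ of $h_{K_m}(g)$ is at most $16r\sqrt{np}$. For each $f\in K_m$, the median of $|\ip gf|$ exceeds $2\|f\|/3$, so $\rad(K_m)\le3\mu/2$. By the Gaussian Poincar\'e inequality, the standard deviation of $h_{K_m}(g)$ is at most $\rad(K_m)$. Hence $w(K_m)\le\mu+\rad(K_m)\le40r\sqrt{np}$. \qed

\subsection{Proof of Theorem~\ref{thm:width}(b)}

\emph{Step 1: sparse directions.} Condition on $(V,G,\xi)$. For a nonempty support $J$, let $E_J$ be either $G^{1/2}\R^J$ or $G^{-1/2}\R^J$. Its unit sphere has a $1/2$-net with at most $5^{|J|}$ points. Since $h_K$ is a seminorm, its supremum over the unit sphere of $UE_J$ is at most twice its maximum over the image of the net. Each point of that image is uniform on the unit sphere of $V$, and $h_K$ is $\rad(K)$-Lipschitz. There are at most $\binom pk5^k\le e^{3\Lambda(k)}$ net points with $|J|=k$. Concentration, \eqref{eq:basic} and a union bound show that, with probability at least $1-\delta/4$,
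\[
h_K(u)\le C\big\{w(K)+\rad(K)\sqrt{\Lambda(|J|)}\big\}\|u\|/\sqrt p
\qquad\text{for all $J$ and all $u\in UE_J$.}
\]
With probability at least $1-\delta/4$ we also have $cn\Sigma\preceq G\preceq Cn\Sigma$.

Put $\Delta=\btil-\beta_0$. Then $b^\top G\Delta=\ip{UG^{1/2}b}{X\Delta}$ and $b^\top\Delta=\ip{UG^{-1/2}b}{X\Delta}$. On $\cE$ and the two events above, either choice of $M$ therefore gives
\begin{equation}\label{eq:dir}
|b^\top M\Delta|\le C\sigma\big\{A\sqrt{\Lambda(\|b\|_0)}+B\big\}\|b\|_M\qquad\text{for all }b .
\end{equation}

\emph{Step 2: the selection inequality.} Let $u=\hat\beta-\beta_0$ and $\hat k=\|\hat\beta\|_0$. The function $\Lambda$ is increasing and concave on $[0,p]$, so $\Lambda(\|u\|_0)\le\Lambda(\hat k)+\Lambda(s)$. Comparing \eqref{eq:gic} at $\hat\beta$ and at $\beta_0$, and using \eqref{eq:dir},
\begin{align*}
\|u\|_M^2&\le2u^\top M\Delta+\kappa\tau^2\{\Lambda(s)-\Lambda(\hat k)\}\\
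&\le\tfrac12\|u\|_M^2+C\sigma^2\{A^2\Lambda(\hat k)+A^2\Lambda(s)+B^2\}+\kappa\tau^2\{\Lambda(s)-\Lambda(\hat k)\}.
\end{align*}
If $\kappa a_0^2\ge CA^2$, the terms in $\Lambda(\hat k)$ have a nonpositive sum. Hence $\|u\|_M^2\le C\sigma^2\{\Lambda(s)+B^2\}$. Finally, $n\|u\|_\Sigma^2\le C\|u\|_M^2$. The constant $\nu$ was used only for $M=nI$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}\label{app:lowR}

Take $\beta_0=0$, and set $L^2=\frac14\log\{p/(n\eps^2)\}\ge1$ and $\alpha=\eps L/40$. Then $\alpha\asymp\oR$. Since $L\le e^{L^2/2}$ and $\eps e^{2L^2}=\sqrt{p/n}$, we also have
\begin{equation}\label{eq:alpha}
\alpha e^{L^2}\le\sqrt{p/n}\,/40 .
\end{equation}

\emph{Step 1: a bivariate law.} Let $\varphi$ be the standard normal density, and let $t,z$ be independent standard normal variables. Define
\[
\Psi(t)=\begin{cases}t,&|t|\le L,\\-c_L\sign(t),&|t|>L,\end{cases}
\qquad c_L=\frac{\E[t^2\mathbf 1\{|t|\le L\}]}{2\varphi(L)} .
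\]
The function $\Psi$ is odd, $\E[t\Psi(t)]=0$, and $\|\Psi\|_\infty\le\sqrt2e^{L^2/2}$. By \eqref{eq:alpha}, the function $\ell(t,z)=1-\alpha\Psi(t)\psi_L(z)$ is positive. Thus $\ell(t,z)\varphi(t)\varphi(z)$ is a density with standard normal marginals, and
\begin{equation}\label{eq:lam}
\lambda:=\alpha^2\,\E\Psi(t)^2\,\E\psi_L(z)^2\le2\alpha^2e^{L^2}\le p/(8n).
\end{equation}

We compare this density with $\varphi(t)\varphi(z+\alpha t)$. Since $\int|\varphi''|\le1$, Taylor's formula gives
\[
\int|\varphi(z+\alpha t)-\varphi(z)(1-\alpha tz)|\,dz\le\alpha^2t^2/2 .
\]
Mills' inequality gives $\E|t-\Psi(t)|\le2\varphi(L)+1/L$, and $\E|z-\psi_L(z)|\le2\varphi(L)$. Hence $\E|tz-\Psi(t)\psi_L(z)|\le4\varphi(L)+1/L\le2/L$. The total variation distance between the two densities is therefore at most $\alpha^2/4+\alpha/L\le\eps/20$.

\emph{Step 2: a coupling.} Draw $v$ uniformly from the unit sphere of $\R^p$, independently of $(X,\xi)$. Given $(X,v)$, and independently across rows, couple $\xi_i-\alpha x_i^\top v$ maximally with a variable $z_i$ of density $\ell(x_i^\top v,\cdot)\varphi$. Put $y'=z+\alpha Xv$. The number $N$ of indices with $y_i'\ne\xi_i$ is binomial with mean at most $m/20$. With $k=\lfloor m/3\rfloor$, Chernoff's bound gives $\Pp(N>k)\le(3e/20)^{m/3}\le e^{-m/4}$.

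\emph{Step 3: the direction is hidden.} We claim that every function $\Phi(X,z)\in\R^p$ with $\|\Phi\|\le1$ satisfies
\begin{equation}\label{eq:hidden}
|\E\ip v{\Phi(X,z)}|\le p^{-1/2}.
\end{equation}
Let $\E_0$ refer to independent standard Gaussian $X$ and $z$, and let $\ell_v=\prod_i\ell(x_i^\top v,z_i)$. By Cauchy--Schwarz, the square of the left side of \eqref{eq:hidden} is at most
\[
\E_0\big\|\E_v[v\ell_v]\big\|^2=\E\big[\varrho\,\{1+\phi(\varrho)\}^n\big],
\qquad \phi(\varrho)=\alpha^2\,\E\psi_L(z)^2\,\E[\Psi(t)\Psi(t')\mid\varrho].
\]
Here $\varrho=\ip v{v'}$ for an independent copy $v'$, and $t,t'$ are standard normal with correlation $\varrho$. The Hermite coefficients of $\Psi$ of degrees $0$, $1$ and $2$ vanish, so $|\phi(\varrho)|\le\lambda|\varrho|^3$. Moreover $\E\varrho=0$, and the even moments of $\varrho$ are bounded by those of $N(0,1/p)$. Using \eqref{eq:lam}, the last expectation is at most
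\[
\E\big[|\varrho|(e^{n\lambda|\varrho|^3}-1)\big]\le n\lambda\,\E\big[\varrho^4e^{n\lambda\varrho^2}\big]
\le\frac1{8p}\,\E\big[t^4e^{t^2/8}\big]\le\frac1p .
\]

\emph{Step 4: an event determined by $(X,z)$.} For $y\in\R^n$, let
\[
D(V,y)=w\big(\{F(V,y'')-F(V,y):y''\in\cY_{2k}(y)\}\big).
\]
Adding a vector of $V$ to $y$ leaves $D$ unchanged, so $D(V,z)=D(V,y')$. Put $R=2W+3\alpha\sqrt n$ and
\[
\cE=\big\{\|X\|_{\rm op}\le3\sqrt n,\ \ D(V,z)\le2W,\ \ \|F(V,z)\|\le R\big\}.
\]
If $N\le k$, then $\cY_{2k}(y')\subset\cY_m(\xi)$. Together with \eqref{eq:basic} and the identity $F(V,z)=F(V,y')-\alpha Xv$, this shows that $\cE$ occurs whenever $N\le k$, $w(K_m)\le W$ and $\|X\|_{\rm op}\le3\sqrt n$. For large $n$, it follows that $\Pp(\cE)\ge0.9$ and $\E[\mathbf 1_\cE\|Xv\|^2]\ge n/2$. The same identity now gives
\begin{equation}\label{eq:split}
\alpha n/2\le\E\big[\mathbf 1_\cE\ip{Xv}{F(V,y')}\big]-\E\big[\mathbf 1_\cE\ip v{X^\top F(V,z)}\big].
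\end{equation}

\emph{Step 5: the two terms.} By \eqref{eq:hidden}, the second term of \eqref{eq:split} has absolute value at most $3R\sqrt{n/p}$. For the first, note that $\|F(V,y')\|\le2R$ on $\cE$. On $\cE\cap\{N\le k\}$, the vector $F(V,y')$ therefore belongs to
\[
K^*=\big\{F(V,y''):\ y''\in\cY_k(\xi),\ D(V,y'')\le2W,\ \|F(V,y'')\|\le2R\big\}.
\]
This set is determined by $(V,\xi)$. Any two vectors of $\cY_k(\xi)$ differ in at most $2k$ entries, so centring $K^*$ at one of its points gives $w(K^*)\le2W+2R\le3R$. Given $(V,\xi)$, the vector $Xv$ has the law of $\chi_n\theta$. By \eqref{eq:basic}, the event $\{N\le k\}$ contributes at most $5R\sqrt{n/p}$. Its complement contributes at most $6R\sqrt n\,e^{-m/4}$, which is below $R\sqrt{n/p}$ for large $n$ because $m\ge n^{1/4}$. Altogether,
\[
\alpha n/2\le9R\sqrt{n/p}=18W\sqrt{n/p}+27\alpha n/\sqrt p .
\]
For $p\ge108^2$ this yields $W\ge\alpha\sqrt{np}/72$. \qed

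\subsection{Proof of Theorem~\ref{thm:lower}(b)}\label{app:lowC}

Suppose that a distillation of $\cT$ has C-risk less than $r$. Its R-risk is no larger. By Theorem~\ref{thm:width}(a) and \eqref{eq:basic},
\begin{equation}\label{eq:cleanF}
\Pp\{\|F(V,\xi)\|\le80r\sqrt{np}\}\ge0.99
\end{equation}
whenever $V$ is a uniformly distributed $p$-dimensional subspace independent of $\xi$.

\emph{Step 1: a sparse copy of the noise.} Let $q=\eps/100$ and $\pi_i=\min(1,q\xi_i^2)$. Given $\xi$, independently across $i$ and independently of $X$, set $\zeta_i=\xi_i/\pi_i$ with probability $\pi_i$, and $\zeta_i=0$ otherwise. Then
\begin{equation}\label{eq:zeta}
\E(\zeta\mid\xi)=\xi,\qquad \operatorname{Var}(\zeta_i\mid\xi)\le1/q,\qquad
\E\|\zeta\|_0\le m/100,\qquad \E\|\zeta\|^2\le2n/q .
\end{equation}

\emph{Step 2: the attack.} The response is $y'=\xi$. If $\zeta=0$ or $\|\zeta\|_0>m$, set $X'=X$. Otherwise let $\hat\zeta=\zeta/\|\zeta\|$ and $Y=(I-\hat\zeta\hat\zeta^\top)X$. Let $d$ be the first column of $Y$, and $\hat d=d/\|d\|$. Draw $\lambda=\chi_p/\chi_{n-p}$ from fresh independent variables, and set
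\[
X'=Y+\lambda\hat\zeta\hat d^\top Y=Y_\perp+(\hat d+\lambda\hat\zeta)\hat d^\top Y,
\qquad Y_\perp=(I-\hat d\hat d^\top)Y .
\]
Only rows in the support of $\zeta$ have changed, so $(X',\xi)$ is a null attack. The first column is $X_1'=\|d\|(\hat d+\lambda\hat\zeta)$. The columns of $Y_\perp$ are orthogonal to both $\hat d$ and $\hat\zeta$. Therefore
\[
HX'=Y_\perp-(\hat d+\lambda\hat\zeta)\hat d^\top Y .
\]
Outside the support of $\zeta$, this matrix agrees with $(I-2\hat d\hat d^\top)X$. Given $(\xi,\zeta)$, the latter is standard Gaussian, because $\hat d$ is a function of $X_1$ and the first column becomes $\hat\zeta\hat\zeta^\top X_1-d$. When $X'=X$, the matrix $HX'$ is itself standard Gaussian given $(\xi,\zeta)$. Thus $(HX',\xi)$ is also a null attack, and Lemma~\ref{lem:reflect} gives $\Pp(|Z|>r)\le2\delta$.

\emph{Step 3: the column space is uniform.} Condition on $(\xi,\zeta)$ and suppose that the attack takes place. The space $V'$ is the orthogonal sum of $\R(\hat d+\lambda\hat\zeta)$ and the column space of $Y_\perp$. Hence
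\[
P'\hat\zeta=\frac{\lambda}{1+\lambda^2}(\hat d+\lambda\hat\zeta),\qquad
\|P'\hat\zeta\|^2=\frac{\lambda^2}{1+\lambda^2}\sim\operatorname{Beta}\Big(\frac p2,\frac{n-p}2\Big).
\]
The law of $V'$ is invariant under the orthogonal maps that fix $\hat\zeta$. The orbits of this compact group are the level sets of $\|P'\hat\zeta\|$, and a uniform subspace gives the same beta law. So $V'$ is uniform. This is also true when $X'=X$, and thus $V'$ is independent of $(\xi,\zeta)$.

Write $F=F(V',\xi)$. When the attack takes place, $X_1'$ is parallel to $P'\hat\zeta$ and $F\in V'$, which gives
\begin{equation}\label{eq:Z}
Z=\frac{\ip\zeta F}{\|\zeta\|\,\lambda\,\|d\|}.
\end{equation}

\emph{Step 4: the fit must follow the noise.} By equivariance,
\[
\ip\xi F=\|P'\xi\|^2+\ip{P'\xi}{F(V',(I-P')\xi)} .
\]
Given $V'$, $(I-P')\xi$ and $\|P'\xi\|$, the last term is symmetric about zero. For $p\ge p_0$, therefore, $\Pp\{\ip\xi F\ge p/2\}\ge0.4$.

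Each of the following five inequalities fails with probability at most $0.01$:
\begin{gather*}
\|\zeta\|_0\le m,\qquad \|\zeta\|^2\le200n/q,\qquad |\ip{\zeta-\xi}F|\le10\|F\|/\sqrt q,\\
\|F\|\le80r\sqrt{np},\qquad \lambda\|d\|\le C\sqrt p .
\end{gather*}
The first three follow from \eqref{eq:zeta} and Step 3, by the Markov and Chebyshev inequalities. The fourth is \eqref{eq:cleanF}. The fifth is required only when the attack takes place, and follows from $n-p\ge(1-\gamma)n$.

With positive probability, all five hold together with $\ip\xi F\ge p/2$ and $|Z|\le r$. On that event \eqref{eq:Z} gives $|\ip\zeta F|\le Cr\sqrt{np/q}$, a bound that is trivial if $\zeta=0$. Consequently
\[
p/2\le|\ip\zeta F|+|\ip{\zeta-\xi}F|\le Cr\sqrt{np/q},
\]
and $r\ge c\sqrt{\eps p/n}$. \qed

\subsection{Statements for the Huber fit}\label{app:huber}

By equivariance we take $\beta_0=0$ for the clean sample, so that $y=\sigma\xi$.

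\begin{lemma}[Clean design]\label{lem:design}
There are $\eta,c_1\in(0,1)$ and $C_1\ge1$, depending only on $\gamma$, and an event $\cE_0$ of probability at least $1-C/\sqrt n$, on which the clean sample satisfies the rank condition, (R1), (R2) and
\[
\|\xi\|^2\le2n,\qquad c_1\sigma\le\hat\sigma(\cD)\le2\sigma,\qquad c_1^2n\Sigma\preceq G\preceq9n\Sigma .
\]
\end{lemma}

\begin{proof}
The matrix $\Gamma=[X\Sigma^{-1/2},\xi]$ is standard Gaussian and spans $V+\R y$. Choose $\eta$ so small that
\[
\sqrt{1-\eta}-\sqrt\gamma-2\sqrt{\eta\log(e/\eta)}\ge\tfrac34(1-\sqrt\gamma),
\]
and put $c_1=(1-\sqrt\gamma)/6$. There are at most $e^{n\eta\log(e/\eta)}$ sets $J$ of size $\lfloor\eta n\rfloor$. Apply the singular value bound with $t^2=4n\eta\log(e/\eta)$ and take a union bound. Outside an event of probability $Ce^{-cn}$, the smallest singular value of every $\Gamma_{J^c}$ is at least $3c_1\sqrt n$. We may also require $\|\Gamma\|_{\rm op}\le3\sqrt n$ and $\|\xi\|^2\le2n$. These bounds give everything except (R1).

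For (R1), apply the upper singular value bound to the rows of $X\Sigma^{-1/2}$ in each set of size $k$, with $t^2=4k\log(en/k)$. The total failure probability is at most $2\sum_ke^{-k\log(en/k)}\le C/\sqrt n$. Combining this with the lower bound on $G$ gives (R1).
\end{proof}

We now fix
\[
a=\frac{16}{c_1^3\sqrt\eta},\qquad C_2^2=\max(2C_1,4/\eta),\qquad \eps_0=\frac{c_1^4\eta}{512}.
\]
On $\cE_0$, every admissible threshold lies in the nonrandom set $\mathcal S$ of powers of two in $[ac_1\sigma,4a\sigma/c_1^2]$, whose cardinality is bounded by a constant.

Two observations will be used repeatedly. First, $\psi_\tau(t)-\psi_\tau(t')$ has the sign of $t-t'$ or is zero, and it equals $t-t'$ when $|t|,|t'|\le\tau$. Second, for any sample the minimal Huber loss is at most $n\hat\sigma^2/2$. If $\tau\ge a\hat\sigma$, at most $n/a^2\le\eta n/4$ Huber residuals therefore exceed $\tau$ in absolute value. Under (R2), these observations and the normal equations show that the Huber surface is unique, so (R3) is well defined.

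\begin{lemma}[Reachable set of the Huber fit]\label{lem:huber}
Fix $\tau\in[ac_1\sigma,a_1\sigma]$ and $\delta'>0$. Let $f_\tau=F_\tau(\cD)$, and let $K^\tau$ consist of all Huber surfaces of the samples $(X,y')$ with $y'\in\cY_{2m}(y)$. Put $B_0=\sqrt n\,\eps\sqrt{\log(e/\eps)}$. On $\cE_0$, outside an event of probability $\delta'$,
\[
\|f_\tau\|\le C\sigma\sqrt p,\qquad \rad(K^\tau)\le C\sigma(\sqrt p+B_0),\qquad w(K^\tau)\le C\sigma\sqrt p\,(1+B_0),
\]
where $C$ depends only on $\gamma$, $a_1$ and $\delta'$.
\end{lemma}

\begin{proof}
\emph{(i) Local curvature.} Write $\psi=\psi_\tau$ and $R_0=\tau\sqrt{\eta n}/4$. If $f\in V$ and $\|f\|\le R_0$, the number of indices with $|y_i-f_i|>\tau$ is at most $4(\|y\|^2+\|f\|^2)/\tau^2\le\eta n/2$. By (R2), any two such vectors satisfy
\begin{equation}\label{eq:curv}
\ip{\psi(y-f)-\psi(y-f')}{f'-f}\ge c_1^2\|f'-f\|^2 .
\end{equation}

\emph{(ii) Contamination as a bounded tilt.} To a Huber surface $f$ of $(X,y')$, attach $u=\psi(y'-f)-\psi(y-f)$. This vector belongs to $\Theta=\{u:\|u\|_0\le2m,\ \|u\|_\infty\le2\tau\}$, and the normal equations read
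\begin{equation}\label{eq:tilt}
P\{\psi(y-f)+u\}=0 .
\end{equation}
Suppose that $\|f\|\ge R_0$, and let $\bar f=R_0f/\|f\|$. Monotonicity of $\psi$ and \eqref{eq:tilt} give $\ip{\psi(y-\bar f)+u}{\bar f}\ge0$. Applying \eqref{eq:curv} to $0$ and $\bar f$ then yields
\[
c_1^2R_0\le\|\psi(y)\|+\|u\|\le\sigma\sqrt{2n}+2\tau\sqrt{2m},
\]
which contradicts the choices of $a$ and $\eps_0$. Hence \eqref{eq:curv} applies to all elements of $K^\tau$. Together with \eqref{eq:tilt}, it gives
\begin{equation}\label{eq:lip}
\|f-f'\|\le c_1^{-2}\|P(u-u')\|,\qquad \|f_\tau\|\le c_1^{-2}\|P\psi(y)\| ,
\end{equation}
where $u'$ is attached to $f'$, and the vector attached to $f_\tau$ is zero.

\emph{(iii) Radius and width.} The entries of $\psi(y)$ are independent, centred and independent of $V$. Thus $\E\|P\psi(y)\|^2\le p\sigma^2$, and Markov's inequality bounds $\|f_\tau\|$. For $u\in\Theta$, condition (R1) gives
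\[
\|Pu\|\le C\tau\sqrt m\,\sqrt{\{p+m\log(e/\eps)\}/n}\le C\sigma(\sqrt p+B_0),
\]
which bounds the radius. Since $0\in K^\tau-f_\tau$, \eqref{eq:lip} and the Sudakov--Fernique inequality give
\[
w(K^\tau-f_\tau)\le2c_1^{-2}\,\E_g\sup_{u\in\Theta}\ip{Pg}u .
\]
After averaging over $V$, the vector $Pg$ is spherically symmetric in $\R^n$ with norm $\chi_p$. The sum of the $2m$ largest absolute entries of $g$ has mean at most $Cm\sqrt{\log(e/\eps)}$. Hence the right side has mean at most $C\tau\sqrt{p/n}\,m\sqrt{\log(e/\eps)}\le C\sigma\sqrt p\,B_0$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[The clean sample is regular]\label{lem:regular}
For a sufficiently large $C_3$, depending only on $\gamma$ and $\delta$, condition (R3) holds on $\cE_0$ outside an event of probability $\delta/8$.
\end{lemma}

\begin{proof}
Fix $\tau\in\mathcal S$ and $t\in[p/n,1]$. For $u\in V$ with $\|u\|\le\sqrt n$, put $T(u)=u-\psi_{L_t}(u)$. Let $k=\lceil tn\rceil$. By (R1), the $k$ largest values $u_i^2$ sum to at most $2C_1k\log(e/t)$, so all the others are at most $L_t^2$. Therefore
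\[
\|T(u)\|\le R_t:=\min\big\{\sqrt n,\ 2\sqrt{C_1nt\log(e/t)}\big\}.
\]
The normal equations give $\ip{\psi_\tau(y-f_\tau)}u=0$. As $\psi_\tau$ is $1$-Lipschitz, the left side of (R3) is thus at most
\[
\|f_\tau\|R_t+\sup_u|\ip{\psi_\tau(y)}{T(u)}| .
\]
By Lemma~\ref{lem:huber}, the first term is at most $C\tau t^{1/4}\sqrt{np}$ for all $\tau\in\mathcal S$ and all $t$, outside an event of probability $\delta/16$.

For the second term, condition on a design that satisfies (R1). The entries of $\psi_\tau(y)$ are independent, centred and bounded by $\tau$. The vectors $T(u)$ form a $1$-Lipschitz image of a $p$-dimensional ball of radius $\sqrt n$. This image contains zero and has radius at most $R_t$, and $R_t\ge\sqrt{nt}$. Dudley's integral bounds the expected supremum by
\[
C\tau\int_0^{R_t}\sqrt{p\log(3\sqrt n/x)}\,dx\le C\tau\sqrt{np}\,\sqrt t\,\log(e/t).
\]
Divide each supremum by $\tau t^{1/4}\sqrt{np}$, and sum over $\tau\in\mathcal S$ and dyadic $t$. The sum has bounded expectation because $\sum_tt^{1/4}\log(e/t)<\infty$. Markov's inequality gives the claim.
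\end{proof}

\begin{lemma}[Stability between regular samples]\label{lem:stable}
Let $\cD$ and $\cD^*$ be regular samples that differ in at most $2m$ rows, and let $\tau$ be admissible for both. Their Huber coefficients $b$ and $b^*$ satisfy $\|X(b^*-b)\|\le C\tau\sqrt n\,\oC$. If $p<n\eps^{4/3}$, the same bound holds with $\oR$ in place of $\oC$.
\end{lemma}

\begin{proof}
Let $O$ be a set of $2m$ rows outside which the samples agree. Assume that $b\ne b^*$, and put
\[
\lambda=\frac{\max\{\|X(b^*-b)\|,\|X^*(b^*-b)\|\}}{\sqrt n},\qquad
u=\frac{X(b^*-b)}\lambda,\qquad u^*=\frac{X^*(b^*-b)}\lambda .
\]
Let $z=y-Xb$ and $z^*=y^*-X^*b^*$. Outside $O$ we have $u_i=u_i^*$ and $z_i-z_i^*=\lambda u_i$.

For $L\in[2/\sqrt\eta,\infty]$, each of the four sets $O$, $\{|z_i|>\tau\}$, $\{|z_i^*|>\tau\}$ and $\{|u_i|>L\}$ has at most $\eta n/4$ elements. Every term of the sum below is nonnegative, and outside these sets it equals $\lambda u_i^2$. Applying (R2) to whichever of $u$ and $u^*$ has norm $\sqrt n$, we obtain
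\begin{align*}
c_1^2\lambda n&\le\sum_{i\notin O}\{\psi_\tau(z_i)-\psi_\tau(z_i^*)\}\psi_L(u_i)\\
&\le|\ip{\psi_\tau(z)}{\psi_L(u)}|+|\ip{\psi_\tau(z^*)}{\psi_L(u^*)}|
+\tau\sum_{i\in O}\big\{|\psi_L(u_i)|+|\psi_L(u_i^*)|\big\}.
\end{align*}
For $L=\infty$ the inner products vanish, and (R1) bounds the last sum. For $L=L_t$, condition (R3) bounds the inner products, and the last sum is at most $4mL_t$. These two choices give
\begin{align}
\lambda&\le C\tau\big\{\sqrt{\eps p/n}+\eps\sqrt{\log(e/\eps)}\big\},\label{eq:crude}\\
\lambda&\le C\tau\big\{t^{1/4}\sqrt{p/n}+\eps\sqrt{\log(e/t)}\big\}\qquad\text{for dyadic }t\in[p/n,1].\label{eq:fine}
\end{align}

Put $x=p/(n\eps^2)$. If $p\ge n\eps^{4/3}$, then $x\ge\eps^{-2/3}$, and the right side of \eqref{eq:crude} is at most $C\tau\oC$. Otherwise $x^{-2}>p/n$. In \eqref{eq:fine}, take the smallest dyadic $t$ with $t\ge\min(1,x^{-2})$. Then $t^{1/4}\sqrt{p/n}\le2^{1/4}\eps$ and $\log(e/t)\le3\log(e+x)$, so $\lambda\le C\tau\oR$.
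\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

Let $\cE$ be the event on which $\cE_0$ holds, the clean sample is regular, and the bounds of Lemma~\ref{lem:huber} hold for every $\tau\in\mathcal S$. The constants can be chosen so that $\Pp(\cE)\ge1-\delta/2$. On $\cE$, the clean sample is a feasible repair. Thus $\cD^*$ differs from $\cD$ on a set $O$ of at most $2m$ rows, and for type R it has the same design.

If $b$ is the least-squares coefficient of $\cD^*$, then (R2) gives
\[
\sqrt n\,\hat\sigma(\cD^*)\ge\|(y-Xb)_{O^c}\|\ge c_1\|y-Xb\|\ge c_1\sqrt n\,\hat\sigma(\cD).
\]
The same argument applies with the samples interchanged. The threshold chosen in step 2 is therefore admissible for both samples, and it belongs to $\mathcal S$. We verify the hypotheses of Theorem~\ref{thm:width}(b) in two cases.

\emph{Type C, or type R with $p<n\eps^{4/3}$.} Take $K=\{f_\tau:\tau\in\mathcal S\}$. Its radius and width are at most $C\sigma\sqrt p$. By Lemma~\ref{lem:stable}, the distance condition holds with $B=C\sqrt n\,\omega_\star$.

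\emph{Type R with $p\ge n\eps^{4/3}$.} Take $K=\bigcup_{\tau\in\mathcal S}K^\tau$, which contains $X(\btil-\beta_0)$. In this range $B_0\le C\sqrt p$ and $B_0\le C\sqrt n\,\oR$. By Lemma~\ref{lem:huber}, the hypotheses hold with $B=CB_0$.

Theorem~\ref{thm:width}(b) now gives the risk bound, and none of the lemmas used $\nu$. In both cases $\|X(\btil-\beta_0)\|\le C\sigma(\sqrt p+\sqrt n\,\omega_\star)$. Since $\oC\le2(\eps+\sqrt{p/n})$ and $G\succeq c_1^2n\Sigma$, the bound for the initial fit follows.

For the corollary, $X(\btil-\beta_0)\in K^\tau$. Apply Lemma~\ref{lem:huber} and Theorem~\ref{thm:width}(b) with $B=CB_0$, taking $K=K^\tau$ if $B_0\le\sqrt p$ and $K=\{0\}$ otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(i) Lower bounds for all estimators.} Take $\Sigma=I$ and $\sigma=1$. The clean laws at $b$ and $b'$ have Kullback--Leibler divergence $n\|b-b'\|^2/2$. Two points on $\R e_1$ therefore give the bound $cn^{-1/2}$. Fano's inequality over a sparse Varshamov--Gilbert packing gives the standard bound $cr_s$; see Raskutti et al.\ (2011).

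For the term $\eps$, compare $\beta_0=0$ with $\beta_0=\eps e_1/4$. Given $X$, couple their responses maximally in each row. The expected number of disagreements is at most $m/(4\pi)$. With probability at least $0.9$, a response adversary can thus turn one sample into the other. Every estimator consequently has R-risk at least $\eps/8$. Each of these bounds also applies to the C-risk.

\emph{(ii) Distillation.} The upper bound is Theorem~\ref{thm:upper}. Under the conditions of Theorem~\ref{thm:lower}(a), that result and Theorem~\ref{thm:width}(a) give $\mathfrak R^{\rm dis}_{\rm R}\ge c\,\oR$. Otherwise one of three cases occurs.
\begin{itemize}
\item If $p<p_0$, then $\oR\le\eps+\sqrt{p_0/n}$.
\item If $p<e^4n\eps^2$, then $\oR\le C\eps$.
\item If $m<n^{1/4}$, then $\oR\le n^{-3/4}\sqrt{\log(e+n^2)}\le Cn^{-1/2}$.
\end{itemize}
In each case, step (i) supplies the bound. For type C, add Theorem~\ref{thm:lower}(b) when $p\ge p_0$, and use $\sqrt{\eps p/n}\le\sqrt{p_0/n}$ otherwise. All the bounds on $\omega_\star$ used only $\beta_0\in\R e_1$, $\Sigma=I$ and $\sigma=1$.

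\emph{(iii) The integrated upper bound.} We recall the depth argument of Gao (2020), which also applies to replacement. Choose an $s$-sparse $\hat b$ to minimize
\[
\sup_{\|u\|_0\le2s}\ \frac1n\sum_i\sign(x_i'^\top u)\sign(y_i'-x_i'^\top b).
\]
Replacement changes each average by at most $2\eps$. The function class has Vapnik--Chervonenkis dimension $O\{\Lambda(s)\}$. With probability at least $1-\delta$, the clean averages are therefore uniformly within $Cr_s$ of their means. The mean is zero at $b=\beta_0$, and at $u=\beta_0-b$ it equals $(2/\pi)\arctan(\|b-\beta_0\|_\Sigma/\sigma)$. Hence
\[
\arctan\big(\|\hat b-\beta_0\|_\Sigma/\sigma\big)\le C(r_s+\eps).
\]
This proves the bound when $r_s+\eps$ is below a small constant. In the remaining case it follows from Theorem~\ref{thm:upper}, because $\oC\le C$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

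Alfons, A., Croux, C., Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Ann. Appl. Stat.} 7, 226--248.

Birg\'e, L., Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.

Chen, S., Ding, J., Majid, M., McKelvie, W. (2026). Computation-utility-privacy tradeoffs in Bayesian estimation. \emph{Proc. 58th ACM Symposium on Theory of Computing}.

Chen, Z., Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

Dalalyan, A.S., Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288.

Davidson, K.R., Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366. North-Holland.

Diakonikolas, I., Gao, C., Kane, D.M., Pensia, A., Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

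Diakonikolas, I., Kane, D.M., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. 58th IEEE Symposium on Foundations of Computer Science}.

Donoho, D., Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 935--969.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.

Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J., Stahel, W.A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.

Iverson, V., Kamath, G., Mouzakis, A., Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

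Raskutti, G., Wainwright, M.J., Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.

Shin, W., Park, S. (2026). Sparse regression distilled from a single robust fit. arXiv:2609.23937.

Smucler, E., Yohai, V.J. (2017). Robust and sparse estimators for linear regression models. \emph{Comput. Statist. Data Anal.} 111, 116--130.

Steinhardt, J., Charikar, M., Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Proc. 9th Innovations in Theoretical Computer Science Conference}.

Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, H., Leng, C. (2007). Unified LASSO estimation by least squares approximation. \emph{J. Amer. Statist. Assoc.} 102, 1039--1048.

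\endgroup
\end{document}
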